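# A Bernstein-type Inequality from Decay of Correlations Alone, with an Application to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein-type inequality for every Lipschitz dynamical system whose correlations decay exponentially for pairs of Hölder observables. The map may be invertible and the invariant measure is arbitrary. Up to logarithmic factors, the inequality is the classical one with the confidence parameter raised to a fixed power. Such a power is unavoidable, and we determine the smallest one, $\kappa$, that an estimator of the mean can achieve. It is an explicit function of the ratio between the expansion rate and the mixing rate. The same number gives the exact worst-case large deviation exponent of time averages, and the exact power of $\log M$ in the minimax rate for learning with $M$ hypotheses. Support vector machines with Gaussian kernels nevertheless attain their i.i.d. rates up to logarithmic factors, for example on Anosov systems and on the Hénon and Lorenz attractors.

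## 1 Introduction

Fast rates in statistical learning usually rest on Bernstein's inequality. Its deviation term is governed by the variance, which is small for nearly optimal hypotheses, and its exponential tail allows many hypotheses to be treated at once.

Versions for dependent data are known under several mixing conditions, see e.g. [16, 20]. For dynamical systems, Hang and Steinwart [14] obtained the classical inequality up to a logarithmic factor under geometric $\mathcal C$-mixing. They deduced essentially optimal learning rates for support vector machines (SVMs). Their approach was developed further in [8, 25].

However, $\mathcal C$-mixing requires decay of correlations against *all integrable* functions, and no nontrivial invertible system has this property. What is usually proved for a chaotic system $(\Omega,\mu,T)$ is the much weaker estimate

$$\Big|\int g\cdot(g'\circ T^k)\,d\mu-\int g\,d\mu\int g'\,d\mu\Big|\le C(g,g')\,e^{-bk},\qquad k\ge0,\tag{1.1}$$

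for *two Hölder continuous* functions. Section 2 of [14] surveys many such systems, but the inequality proved there does not apply to the invertible ones. Under pairwise decay of correlations, Steinwart and Anghel [22] showed that SVMs are consistent. We know of no Bernstein-type inequality under (1.1) alone. The usual route through higher order correlations is closed, since (1.1) implies neither exponential mixing of all orders nor the central limit theorem [6]. Positive results in that direction assume an SRB measure, see [19] and the account given there.

In this work we show that (1.1) is sufficient when $T$ is Lipschitz, and we determine how much concentration it provides. Let $\theta$ be the ratio between the growth rate of the Hölder norm under $T$ and the rate $b$. Let $\kappa>1$ solve

$$\theta^{-1/(\kappa-1)}+(1+\theta)^{-1/(\kappa-1)}=1.\tag{1.2}$$

Up to logarithmic factors, time averages satisfy Bernstein's inequality at confidence $1-e^{-\tau}$ with $\tau$ replaced by a power of $\tau$. Their large deviation probabilities are at most $\exp(-n^{1/\kappa})$, and the median of means satisfies Bernstein's inequality with $\tau^\kappa$. In the last two statements $\kappa$ cannot be lowered, even for the map $x\mapsto3x$ on the circle. We then prove an oracle inequality in which only a *local* entropy is raised to a power. It extends the SVM rates of [14] to all these systems.

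Section 2 introduces the class of processes we consider. Section 3 states the inequalities and their optimality and compares them with earlier bounds. Section 4 contains the applications to learning, and Section 5 the proofs.

## 2 Proportionally mixing processes

Let $Z$ be a separable metric space. Products carry the maximum metric, $|h|_1$ is the Lipschitz constant of $h$, and $\mathrm{cor}$ denotes covariance. Let $\mathcal Z=(Z_i)_{i\ge0}$ be a stationary $Z$-valued process on $(\Omega,\mathcal A,\mu)$ with marginal distribution $P$.

Intervals of time consist of integers. We write $Z_I=(Z_i)_{i\in I}$, and $\langle K\rangle$ for the smallest interval containing $K$. For $\theta>1$ and nonempty intervals $I,J$ put

$$\Delta(I,J):=\min J-\min I-\theta(|I|+|J|).$$

We call $(I,J)$ *$\theta$-far* if $\Delta(I,J)\ge0$. In this case $I$ lies to the left of $J$ and

$$\theta|I|+(1+\theta)|J|\le|\langle I\cup J\rangle|.\tag{2.1}$$

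Since $\theta>1$, replacing $I$ or $J$ by a nonempty subinterval does not decrease $\Delta$.

**Definition 2.1.** The process $\mathcal Z$ is *proportionally mixing* with ratio $\theta>1$ and constants $b>0$, $c\ge1$ if

$$|\mathrm{cor}(F(Z_I),G(Z_J))|\le c\,\Lambda^2e^{-b\Delta(I,J)}\tag{2.2}$$

for all $\theta$-far pairs $(I,J)$, all $\Lambda\ge1$, and all $\Lambda$-Lipschitz $F,G$ with values in $[-1,1]$.

Thus nothing is assumed about two stretches of the process unless their distance is at least proportional to their lengths. Exponentially $\alpha$-mixing processes satisfy the definition for every $\theta>1$. Our main examples come from the following result.

**Theorem 2.2.** *Let $T$ be a map of a bounded separable metric space that preserves a probability measure $\mu$ and satisfies $|T^j|_1\le c_T\Gamma^j$ for all $j\ge0$, where $\Gamma\ge1$. Assume (1.1) for all $\alpha$-Hölder $g,g'$. Let $(\varepsilon_i)$ be i.i.d. and independent of $x\sim\mu$. Let $\chi$ be measurable and $\alpha$-Hölder in its first argument, uniformly in the others. Then*

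$$Z_i:=\chi(T^ix,\varepsilon_i,\varepsilon_{i+1})$$

*is proportionally mixing with every ratio $\theta>1$ such that $\theta\ge\alpha\log\Gamma/b$.*

**Example 2.3.** The theorem applies to the following systems:

- mixing Anosov and Axiom A diffeomorphisms with Gibbs measures [9];
- the quadratic and Hénon maps treated in [7, 24];
- contact Anosov flows [18] and the classical Lorenz attractor [4], sampled at a fixed time step.

If $T$ is invertible and $Z_i=T^i$, then $h(Z_0)$ is a function of $Z_k$ and $h(Z_k)$ is a function of $Z_0$. For nonconstant $h$, these test functions show that neither of the $\mathcal C$-mixing coefficients of [14] tends to zero.

## 3 A Bernstein-type inequality

In this section $\mathcal Z$ is proportionally mixing, $n\ge3$, and $h:Z\to\mathbb R$ satisfies

$$\mathbb E_Ph=0,\qquad |h|_1\le A,\qquad\|h\|_\infty\le B,\qquad\mathbb E_Ph^2\le\sigma^2,$$

where $B>0$. We write $S_n:=\sum_{i<n}h(Z_i)$ and $\lambda:=\log(n+nA/B)$. Besides $\kappa=\kappa(\theta)$ from (1.2), we need

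$$\bar\kappa:=\log_2\big(66\,\theta\log_2(12\theta)\big).$$

The function $\kappa(\theta)$ is continuous, tends to $1$ as $\theta\downarrow1$, and lies between $\log_2(2\theta)$ and $\log_2(2\theta+2)$. In particular, $\bar\kappa/\kappa\to1$ as $\theta\to\infty$.

**Theorem 3.1.** *There is a constant $C=C(\theta,b,c)$ such that, for all $\tau\ge1$,*

$$\mu\left(\frac{|S_n|}n>C\lambda^{\bar\kappa+3}\Big(\sqrt{\frac{\sigma^2\tau^{\bar\kappa}}n}+\frac{B\tau^{\bar\kappa}}n\Big)\right)\le e^{-\tau},\tag{3.1}$$

*and, for all $\varepsilon>0$,*

$$\mu\Big(\frac{S_n}n\ge\varepsilon\Big)\le3\exp\left(-\frac{(n/\lambda)^{1/\kappa}\,\varepsilon^2}{C(\sigma^2+\varepsilon B)}\right).\tag{3.2}$$

The first inequality keeps the full sample size and pays in the confidence parameter. The second has the classical form, with effective sample size $(n/\lambda)^{1/\kappa}$. In both, $A$ enters only through its logarithm.

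For $1\le m\le n$, let $\mathrm{MoM}_m(h)$ be the median of the averages of $h(Z_i)$ over the first $m$ consecutive blocks of length $\lfloor n/m\rfloor$, see [21]. For even $m$ we take the midpoint of the two middle values.

**Theorem 3.2.** *There is a constant $C=C(\theta,b,c)$ such that, for all $1\le m\le n$,*

$$\mu\left(|\mathrm{MoM}_m(h)|>C\Big(\sqrt{\frac{\lambda\sigma^2m}n}+\frac{\lambda Bm}n\Big)\right)\le3\exp\big(-m^{1/\kappa}/C\big).$$

For $m\asymp\tau^\kappa$ this is Bernstein's inequality with $\tau^\kappa$ in place of $\tau$.

To show that $\kappa$ is the right exponent, let $Tx=3x$ on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Call an invariant measure *$(\theta,c_0)$-admissible* if (1.1) holds for all Lipschitz $g,g'$ with $C(g,g')=c_0|g|_1|g'|_1$ and $b=(\log3)/\theta$. Theorem 2.2 then applies with ratio $\theta$, and with constants that do not depend on $d$. Fix a $12$-Lipschitz function $\chi:\mathbb T\to[-1,1]$ that equals $-1$ on $[0,1/6]$ and $1$ on $[1/3,1/2]$.

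**Theorem 3.3.** *Let $\theta>1$ and $1<\kappa'<\kappa(\theta)$. There are constants $c_0$ and $C$ with the following properties.*

*(i) There is a $(\theta,c_0)$-admissible measure $\mu$ on $\mathbb T$ with $\int\chi\,d\mu\le0$ such that, for all $n\ge3$,*

$$\mu\Big(\frac1n\sum_{i<n}\chi\circ T^i=1\Big)\ge\exp\big(-Cn^{1/\kappa'}\log^2n\big).$$

*(ii) For all $n\ge3$ and $2\le m\le n$ there are $(\theta,c_0)$-admissible measures $\mu_0,\mu_1$ on $\mathbb T$ such that every estimator $\hat e$ based on $(\chi\circ T^i)_{i<n}$ satisfies*

$$\max_{j=0,1}\ \mu_j\Big(\Big|\hat e-\int\chi\,d\mu_j\Big|\ge\frac13\sqrt{\frac mn}\Big)\ge\exp\big(-Cm^{1/\kappa'}\log^2n\big).$$

Hence $\kappa$ cannot be lowered in (3.2) or in Theorem 3.2, whatever powers of $\log n$ are allowed, and no estimator has a better exponent than the median of means. For the plain average in (3.1), we only obtain that the best exponent lies in $[\kappa,\bar\kappa]$. Theorem 3.3 makes no claim about SRB measures.

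We close this section by comparing Theorem 3.1 with earlier inequalities.

**Example 3.4.** For $\mathcal C$-mixing processes with exponential rate, [14, Theorem 3.1] gives (3.2) with effective sample size $n/\log^2n$, and [25] sharpens this. Where these bounds apply, they are stronger than ours. By Theorem 3.3, they are false under (1.1) alone.

**Example 3.5.** Under exponential decay against all *bounded* functions, Aimino and Freitas [1], improving on [2], obtain the tail $2\exp(-\varepsilon\sqrt n/C_h)$. This assumption also excludes invertible maps. The extension to invertible maps in [3] needs a contracting partition and decay against all bounded functions that are measurable with respect to it. The constant $C_h$ is governed by the norm of $h$ rather than by its variance.

**Example 3.6.** For systems modelled by a Young tower with exponential tails, Chazottes and Gouëzel [10] obtain the tail $\exp(-n\varepsilon^2/(CA^2))$. This is stronger than (3.2) for fixed $h$ and $\varepsilon$. It requires the tower, however, and it does not yield fast learning rates, for which $\sigma$ is small and $A$ grows with $n$.

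**Example 3.7.** The inequality of Kallabis and Neumann [16] assumes covariance bounds for products with arbitrarily many factors. For dynamical systems this is exponential mixing of all orders, which does not follow from (1.1) by [6].

## 4 Applications to Statistical Learning

We first give an oracle inequality for regularized empirical risk minimization and apply it to SVMs and to forecasting. We then determine the minimax exponent for finite hypothesis sets.

Throughout, $Z_i=(X_i,Y_i)$ is a proportionally mixing process in $X\times[-1,1]$, and $D=(Z_0,\dots,Z_{n-1})$ with $n\ge3$. For a loss $L:[-1,1]\times\mathbb R\to[0,\infty)$ we write $L\circ f(x,y)=L(y,f(x))$. The risk is $\mathcal R(f)=\mathbb E_PL\circ f$, the empirical risk is $\mathcal R_D(f)$, and the Bayes risk is $\mathcal R^*$. Finally, $\bar t$ denotes $t$ clipped to $[-1,1]$.

### 4.1 Oracle inequality for CR-ERMs

**Assumption 4.1.** We have $L(y,\bar t)\le L(y,t)$, and $L$ is Lipschitz on $[-1,1]\times[-B_0,B_0]$, where $B_0\ge1$. There are a Lipschitz Bayes function $f^*:X\to[-1,1]$ and a constant $V\ge1$ such that, for $P_X$-almost all $x$ and all $|t|\le B_0$,

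$$\mathbb E\big[(L(Y,t)-L(Y,f^*(x)))^2\,\big|\,x\big]\le V\,\mathbb E\big[L(Y,t)-L(Y,f^*(x))\,\big|\,x\big].\tag{4.1}$$

The least squares loss satisfies (4.1) with $V=(B_0+3)^2$. The pinball loss satisfies it if the conditional densities are bounded away from zero on $[-1,1]$, because its conditional excess risk is then at least a constant times $(t-f^*(x))^2$.

Let $\mathcal F$ be a set of functions on $X$ and let $\Upsilon:\mathcal F\to[0,\infty)$. As in [14, 23], a *clipped regularized empirical risk minimizer* (CR-ERM) chooses $f_D\in\mathcal F$ with

$$\Upsilon(f_D)+\mathcal R_D(\bar f_D)\le\inf_{f\in\mathcal F}\big(\Upsilon(f)+\mathcal R_D(f)\big).$$

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $\psi_1,\dots,\psi_m:X\to[0,1]$ sum to one. Suppose that $f^*$, all $\psi_j$, and all $f\in\mathcal F$ are $A$-Lipschitz. Suppose also that, for every $j$, the set $\mathcal F$ contains a $1/n$-net of cardinality at most $e^H$ for the supremum norm on $\{\psi_j>0\}$. Fix $f_0\in\mathcal F$ with $\|f_0\|_\infty\le B_0$, and let $\tau\ge1$. Then, with probability at least $1-2e^{-\tau}$, every CR-ERM satisfies*

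$$\Upsilon(f_D)+\mathcal R(\bar f_D)-\mathcal R^*\le2\Upsilon(f_0)+3(\mathcal R(f_0)-\mathcal R^*)+C\log^{2\bar\kappa+6}(n+nA)\,\frac{m\,(\tau+H+\log m)^{\bar\kappa}}n,$$

*where $C$ depends only on $\theta,b,c,L,B_0,V$.*

The global entropy of $\mathcal F$ may be as large as $mH$, but the bound is linear in $m$ up to a logarithmic factor.

### 4.2 Learning rates for SVMs

Let $X\subset\mathbb R^d$, and let $H_\gamma$ be the reproducing kernel Hilbert space of $\exp(-\|x-x'\|_2^2/\gamma^2)$ on $\mathbb R^d$. For a convex loss, the SVM minimizes $\eta\|f\|_{H_\gamma}^2+\mathcal R_D(f)$ over $H_\gamma$.

We say that $P$ has *smoothness* $t>0$ if there is a $c_1$ such that, for every $\gamma\in(0,1]$, some $f_0\in H_\gamma$ satisfies

$$\|f_0\|_\infty\le B_0,\qquad\|f_0\|^2_{H_\gamma}\le c_1\gamma^{-d},\qquad\mathcal R(f_0)-\mathcal R^*\le c_1\gamma^{2t}.\tag{4.2}$$

By [11], this holds for a suitable $B_0$ under the Besov assumptions made in [14, Section 4.2] for least squares and quantile regression. If $f^*$ extends to a compactly supported function in the Hölder space $C^t(\mathbb R^d)$, the convolution used in [11] approximates $f^*$ uniformly to order $\gamma^t$. No assumption on $P_X$ is then needed.

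**Theorem 4.3.** *Let $L$ be convex, let Assumption 4.1 hold, and let $P$ have smoothness $t$. Suppose that $X$ can be covered by $c_2\gamma^{-\varrho}$ balls of radius $\gamma$ for all $\gamma\in(0,1]$. Put $\gamma=n^{-1/(2t+\varrho)}$ and $\eta=\gamma^{2t+d}$. Then there is a constant $C$, independent of $n$ and $\tau\ge1$, such that with probability at least $1-2e^{-\tau}$ the SVM satisfies*

$$\mathcal R(\bar f_D)-\mathcal R^*\le C\tau^{\bar\kappa}(\log n)^C\,n^{-\frac{2t}{2t+\varrho}}.$$

For $\varrho=d$ these are the parameters of [14], and the rate is the i.i.d. minimax rate up to the logarithm. For $\varrho<d$, as on a strange attractor, the exponent is the one found for i.i.d. data by Hamm and Steinwart [13].

### 4.3 Forecasting of dynamical systems

Let $T$ be a Lipschitz map of a compact subset of $\mathbb R^d$ that satisfies (1.1). Suppose we observe $X_i=T^ix+\varepsilon_i$, with bounded i.i.d. noise independent of $x$. As in [14, 22], we forecast the $j$-th coordinate of the next observation from the pairs $(X_i,\pi_j(X_{i+1}))$.

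These pairs are covered by Theorem 2.2 with $\chi(x,e,e')=(x+e,\pi_j(Tx+e'))$. After rescaling the labels, Theorems 4.2 and 4.3 therefore apply to each coordinate. If the Bayes forecaster is Lipschitz and each coordinate problem has smoothness $t$, the least squares SVM learns it at the rate $n^{-2t/(2t+d)}$ up to logarithms. This holds for all systems in Example 2.3.

### 4.4 Finite hypothesis sets

Without local structure, the power of the entropy cannot be avoided. Let $L$ be the least squares loss, and let $\mathcal F$ consist of $M$ functions $X\to[-1,1]$ that are $A$-Lipschitz, one of which is $f^*$. Following [17], consider

$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \mathrm{MoM}_m(L\circ f-L\circ g).$$

**Theorem 4.4.** *(i) There is a constant $C=C(\theta,b,c)$ such that, for $\tau\ge1$ and a suitable $m=m(n,M,\tau,\theta,b,c)$, with probability at least $1-e^{-\tau}$,*

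$$\mathcal R(\hat f)-\mathcal R^*\le C\log(n+nA)\,\frac{(\tau+\log M)^\kappa}n.$$

*(ii) For $1<\kappa'<\kappa(\theta)$ there are constants $c_0,C$ such that the following holds whenever $\log M\ge C\log^2n$. There are a set $\mathcal F$ of $M$ functions on $[-1,1]^M$, with $A=1$, and $M$ measures on $\mathbb T^{M+1}$ that are $(\theta,c_0)$-admissible. Let $Z_i=\chi(T^ix)$, with $\chi$ applied coordinatewise. Then $f^*\in\mathcal F$ for each of these measures, and every learning method satisfies, for one of them and with probability at least $1/8$,*

$$\mathcal R(f_D)-\mathcal R^*\ge\frac1C\min\Big\{1,\ \frac1n\Big(\frac{\log M}{\log^2n}\Big)^{\kappa'}\Big\}.$$

Thus a small fixed excess risk at high confidence requires $(\log M)^{\kappa+o(1)}$ observations in the worst case, compared with $\log M$ for i.i.d. data. The dimension in (ii) grows with $M$, while all mixing and Lipschitz constants stay fixed.

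## 5 Proofs

The letter $C$ denotes constants that may change from line to line. They have the dependence indicated in the result being proved.

### 5.1 Proofs of Section 2

**Proof of Theorem 2.2.** The bilinear forms $(g,g')\mapsto e^{bk}\mathrm{cor}(g,g'\circ T^k)$ on the Hölder space are continuous and pointwise bounded. By the uniform boundedness principle, as in [22], we may take $C(g,g')=C\|g\|_{C^\alpha}\|g'\|_{C^\alpha}$ in (1.1).

By stationarity, let $I=[0,\ell)$ and $J=[k,k+\ell')$ be $\theta$-far. Then $k>\ell$, so $Z_I$ and $Z_J$ involve different noise variables. Integrating out the noise turns the covariance in (2.2) into $\mathrm{cor}(g,g'\circ T^k)$, where $\|g\|_{C^\alpha}\le C\Lambda\Gamma^{\alpha\ell}$ and $\|g'\|_{C^\alpha}\le C\Lambda\Gamma^{\alpha\ell'}$. Finally, $\Gamma^{\alpha(\ell+\ell')}e^{-bk}\le e^{-b\Delta(I,J)}$. ∎

### 5.2 Proofs of Section 3

We call a finite set $K\subset\mathbb Z$ *scattered* if $|K|\le1$, or if $K=K_1\cup K_2$ with nonempty scattered sets satisfying

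$$\Delta(\langle K_1\rangle,\langle K_2\rangle)\ge|K|.$$

Translates of scattered sets are scattered. By the monotonicity of $\Delta$, so are subsets. Cantor-like sets of times were used for strongly mixing sequences in [20]. There they can carry a fixed proportion of the sample, whereas here they are necessarily thin.

Put $\ell_0:=\lceil(3\lambda+\log(2^{10}c))/b\rceil\le C\lambda$. For a given length $\ell$, *block $i$* is the interval $[i\ell,(i+1)\ell)$. The first lemma takes the place of [14, Lemma 5.1].

**Lemma 5.1.** *Let $\ell\ge\ell_0$, let $f:Z^\ell\to[0,1]$ be $e^\lambda$-Lipschitz, and let $f_i$ be its value on block $i$. Suppose that $\mathbb Ef_0\le p$ and $p\ge2^{-8}/n$. Then every scattered $K\subset\mathbb N_0$ with $|K|\le n$ satisfies*

$$\mathbb E\prod_{i\in K}f_i\le3p^{|K|}.$$

**Proof.** We prove the bound $(1+1/n)^{N-1}p^N$ by induction on $N=|K|\ge1$. The case $N=1$ is the assumption.

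Let $N\ge2$ and split $K=K_1\cup K_2$. The products over $K_1$ and $K_2$ are $Ne^\lambda$-Lipschitz functions on time intervals $I,J$ with $\Delta(I,J)\ge\ell N$. By (2.2) and $n\le e^\lambda$, their covariance is at most

$$cN^2e^{2\lambda}e^{-b\ell N}\le(4ce^{\lambda-b\ell})^N\le(2^{-8}n^{-2})^N\le p^N/n.$$

Adding the product of their expectations, which is at most $(1+1/n)^{N-2}p^N$, completes the induction. ∎

The second part of the next lemma is in the spirit of metric Ramsey theory [5].

**Lemma 5.2.** *(i) For every $m\ge1$, the interval $[0,m)$ has a scattered subset with at least $m^{1/\kappa}/C$ elements.*

*(ii) Every set of $k$ integers has a scattered subset with at least $k^{1/\bar\kappa}/2$ elements.*

**Proof.** (i) Let $p_1=\theta^{-1/(\kappa-1)}$ and $p_2=(1+\theta)^{-1/(\kappa-1)}<p_1$. By (1.2),

$$p_1+p_2=1=\theta p_1^\kappa+(1+\theta)p_2^\kappa.$$

For $p_2<x\le1$, let $K(x)$ be a singleton. For $x>1$, let $K(x)$ be the union of $K(p_1x)$ and the leftmost translate of $K(p_2x)$ for which the inequality defining scattered sets holds. By induction, $x\le|K(x)|\le x/p_2$. For $x>1$, the length $D(x)=|\langle K(x)\rangle|$ therefore satisfies

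$$D(x)\le\theta D(p_1x)+(1+\theta)D(p_2x)+2x/p_2.$$

Put $a=2/(p_2(\theta-1))$ and $a'=(1+a)p_2^{-\kappa}$. The bound $D(x)\le a'x^\kappa-ax$ holds on $(p_2,1]$. It is preserved by the recursion because $\theta p_1+(1+\theta)p_2\ge\theta$. Now take $x=(m/a')^{1/\kappa}$, or take a singleton if this $x$ is at most $1$.

(ii) Put $w=\lceil2\theta+2\rceil\le5\theta$, $u=1+\lceil2w\log_2(2w+2)\rceil$, $R=2^{\bar\kappa}$, and $r=1/\bar\kappa$. Then $R\ge6u\ge2w$ and $R^r=2$. Passing to a residue class modulo $2w$, it suffices to show that every $2w$-separated set $E$ of $k$ integers has a scattered subset with at least $k^r$ elements.

Two scattered subsets of $E$, one lying to the left of the other, have a scattered union if

$$\mathrm{dist}(K_1,K_2)\ge w(\mathrm{diam}\,K_1+\mathrm{diam}\,K_2).\tag{5.1}$$

Indeed, their distance is also at least $2w$, and hence at least $(\theta+1)(|\langle K_1\rangle|+|\langle K_2\rangle|)$.

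We use induction on $k$, the case $k=1$ being trivial. For $k\ge2$, choose a real $x_0\notin E$ with at least $k/3$ points of $E$ on each side. With $g=1+1/(2w)$, divide each side into the cells $g^j\le|x-x_0|<g^{j+1}$, $j\in\mathbb Z$. Cell $j$ has diameter $g^j/(2w)$ and contains fewer than $k$ points.

Suppose first that each side has a cell with at least $k/R$ points. Subsets of these two cells satisfy (5.1). The induction hypothesis then gives a scattered set with at least $2(k/R)^r=k^r$ elements.

Otherwise, all cells on one side contain $k_j<k/R$ points. Keep the indices $j$ in a residue class modulo $u$ for which $\sum k_j\ge k/(3u)$. If $j\ge i+u$, then $g^{j-i-1}\ge2w+2$, and so

$$g^j-g^{i+1}\ge w\big(g^{i+1}+g^j/(2w)\big).$$

By (5.1), scattered subsets of the retained cells can thus be joined one after another, moving away from $x_0$. The resulting set has at least

$$\sum k_j^r\ge(k/R)^{r-1}\frac k{3u}=k^r\frac R{6u}\ge k^r$$

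elements. ∎

We record two consequences of (2.2). First, for $k\ge2\theta$ we have

$$|\mathrm{cor}(h(Z_0),h(Z_k))|\le cB^2n^{-2}e^{2\lambda-b(k-2\theta)}.$$

Using instead the bound $\sigma^2$ for $k\le2\theta+2\lambda/b$, we find a constant $C_1$ with

$$\mathbb ES_\ell^2\le C_1\lambda\ell v\quad\text{for all }\ell\ge1,\qquad v:=\sigma^2+B^2/n.\tag{5.2}$$

Second, let $t\ge B$ and $\ell_0\le\ell\le n$. Call a block *bad* if the sum of $h(Z_i)$ over it has modulus at least $2t$. The function $\min\{1,(|S_\ell|/t-1)_+\}$ is $e^\lambda$-Lipschitz. Suppose that $\mu(|S_\ell|>t)\le p$ with $p\ge2^{-8}/n$. Then Lemma 5.1 gives

$$\mu(\text{all blocks }i\in K\text{ are bad})\le3p^{|K|}\tag{5.3}$$

for every scattered $K$ with $|K|\le n$.

**Lemma 5.3.** *Let $1\le n'\le n$ be an integer, and let $0<u\le n'$, $k\ge1$, and $t\ge B$. Assume that $\mu(|S_\ell|>t)\le\ell/(3n')$ for all integers $1\le\ell\le u$. Then*

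$$\mu\big(|S_{n'}|>C\lambda t\,(n'/u+k)\big)\le9\lambda\exp(-k^{1/\bar\kappa}/2).$$

**Proof.** If $u<\ell_0$, then $|S_{n'}|\le n'B\le\ell_0tn'/u$. Otherwise, consider the lengths $\ell=2^j\ell_0\le u$ with $j\ge0$. There are at most $3\lambda$ of them.

Fix one such length, and suppose that at least $k$ of its blocks inside $[0,n')$ are bad. By Lemma 5.2(ii), there is a scattered set of $N=\lceil k^{1/\bar\kappa}/2\rceil$ bad indices. By (5.3) and a union bound, this has probability at most

$$(n'/\ell)^N\cdot3\big(\ell/(3n')\big)^N\le3e^{-N}.$$

Hence, outside an event of the stated probability, every length has fewer than $k$ bad blocks.

Partition $[0,n')$ into at most $2n'/u$ blocks of the largest length, at most one block of each smaller length, and fewer than $\ell_0$ remaining points. Halve bad blocks repeatedly, until every block is good or has length $\ell_0$. At most $3\lambda k$ halvings occur. We end with at most $2n'/u+3\lambda(k+1)$ good blocks, each contributing at most $2t$. The other points number at most $(k+1)\ell_0$, and each contributes at most $B\le t$. ∎

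**Proof of Theorem 3.1.** For (3.1) we apply Lemma 5.3 twice. First let $n'\le n$ be arbitrary, and take

$$u=n',\qquad t=B+\sqrt{3C_1\lambda n'v},\qquad k=(12\lambda)^{\bar\kappa}.$$

The assumption of the lemma follows from (5.2) and Chebyshev's inequality. Since $9\lambda e^{-6\lambda}\le1/(3n)$, there is a $C_2\ge1$ with

$$\mu\big(|S_{n'}|>C_2\lambda^{\bar\kappa+3/2}(\sigma\sqrt{n'}+B)\big)\le\frac1{3n},\qquad1\le n'\le n.\tag{5.4}$$

Next take $n'=n$ and

$$k=(2\tau+2\log(9\lambda))^{\bar\kappa},\qquad u=n/k,\qquad t=C_2\lambda^{\bar\kappa+3/2}(\sigma\sqrt u+B).$$

Now the assumption follows from (5.4). With probability at least $1-e^{-\tau}$ we obtain

$$|S_n|\le C\lambda^{\bar\kappa+5/2}\big(\sigma\sqrt{nk}+Bk\big).$$

Since $k\le C\lambda^{1/2}\tau^{\bar\kappa}$, this proves (3.1).

For (3.2), choose a scattered $K\subset[0,\lceil n/\ell_0\rceil)$ with $N=|K|\ge(n/\lambda)^{1/\kappa}/C$. For $-n\le y<n$ put $K_y=(y+\ell_0K)\cap[0,n)$. Every $i\in[0,n)$ lies in exactly $N$ of these $2n$ sets. For $0<t\le1/B$, Jensen's inequality gives

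$$\mathbb E\exp\Big(\frac{tNS_n}{2n}\Big)\le\max_y\ \mathbb E\prod_{i\in K_y}e^{th(Z_i)}.$$

By stationarity, we can apply Lemma 5.1 with $\ell=\ell_0$, with $f=e^{t(h-B)}$ evaluated at the first point of a block, and with $p=\mathbb Ef\ge e^{-2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the right-hand side is at most $3\exp(Nt^2\sigma^2)$. Markov's inequality with $t=\varepsilon/(4\sigma^2+\varepsilon B)$ then bounds the probability in (3.2) by $3\exp(-Nt\varepsilon/4)$. ∎

**Proof of Theorem 3.2.** Let $\ell=\lfloor n/m\rfloor$. If $\ell<\ell_0$, the stated threshold exceeds $B$ for large $C$, and there is nothing to prove. Otherwise put $t=B+16\sqrt{C_1\lambda\ell v}$. Then $2t/\ell$ is below the stated threshold, and (5.3) holds with $p=2^{-8}$ by (5.2). If $|\mathrm{MoM}_m(h)|>2t/\ell$, at least $m/2$ of the blocks are bad.

Choose a scattered $K\subset[0,m)$ with $N=|K|\ge m^{1/\kappa}/C$. For $-m\le y<m$, let $N_y$ be the number of bad indices in $(y+K)\cap[0,m)$. If at least $m/2$ blocks are bad, the average of the $N_y$ is at least $N/4$. By convexity, the average of the $256^{N_y}$ is then at least $4^N$.

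On the other hand, expanding the product and using (5.3) on each subset gives

$$\mathbb E\,256^{N_y}=\mathbb E\prod_{i\in(y+K)\cap[0,m)}\big(1+255\cdot\mathbf 1_{\{i\text{ bad}\}}\big)\le3\cdot2^N.$$

By Markov's inequality, the probability in question is at most $3\cdot2^{-N}$. ∎

We turn to the lower bounds. Call a process *$\theta$-independent* if $Z_I$ and $Z_J$ are independent for all $\theta$-far pairs. We shall construct such a process that imitates a different one with probability about $\exp(-m^{1/\kappa})$. In Lemmas 5.4 to 5.6 we fix $1/\kappa(\theta)<s<1$, and $D\ge1$ is an integer. Constants may depend on $\theta$, $s$, and $D$.

**Lemma 5.4.** *For every $m\ge2$ there is a colouring of $[0,m)$ such that the number $r(I)$ of colours in an interval $I$ satisfies:*

- *(a) $r([0,m))\le Cm^s\log m$;*
- *(b) $r(I)=|I|$ if $|I|\le D$;*
- *(c) $r(I)+r(J)\le r(\langle I\cup J\rangle)$ if $(I,J)$ is $\theta$-far.*

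**Proof.** Put $g=\theta^{(s-1/\kappa)/2}>1$ and $N=\lceil\log m/\log g\rceil+1$. Let

$$x_1=\max\{D,\ 9N/(g^{-1}-g^{-2})\},\qquad x_j=x_1g^{j-1},\qquad\psi(x)=\min\{x,\ x_1^{1-s}x^s\}.$$

Let $(I,J)$ be $\theta$-far and $\ell=|\langle I\cup J\rangle|$. Hölder's inequality, (1.2), and (2.1) give $|I|^{1/\kappa}+|J|^{1/\kappa}\le\ell^{1/\kappa}$. Moreover, $|I|+|J|\le\ell/\theta$. Hence $|I|^s+|J|^s\le g^{-2}\ell^s$. Since $g^2\le\theta$, it follows that

$$\psi(|I|)+\psi(|J|)\le g^{-2}\psi(\ell).$$

Let $\varphi$ interpolate $\psi$ linearly at $0,x_1,\dots,x_N$ and be constant afterwards. On $[0,m]$ we have $\psi/g\le\varphi\le\psi$. Therefore

$$\varphi(\ell)-\varphi(|I|)-\varphi(|J|)\ge(g^{-1}-g^{-2})\psi(\ell)\ge9N\qquad\text{if }\ell\ge x_1.\tag{5.5}$$

The slope of $\varphi$ drops by some $\delta_j>0$ at $x_j$. Thus $\varphi(x)=\sum_{j=1}^N\delta_j\min\{x,x_j\}$ and $\sum_j\delta_j=1$.

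List the pairs $(i,j)$ with $i\ge1$ and $1\le j\le N$ in nondecreasing order of $i/\delta_j$. Their second components assign *types* to the sites $0,1,2,\dots$. Suppose the $k$-th pair has key $z$. Then the number of sites of type $j$ among the first $k$ lies in $[z\delta_j-1,z\delta_j]$, and summing over $j$ gives $z-N\le k\le z$. Consequently, the number $n_j(I)$ of sites of type $j$ in any interval satisfies

$$\big|n_j(I)-\delta_j|I|\big|\le e_j:=1+N\delta_j.$$

Colour the sites of type $j$ cyclically with $a_j=\lceil\delta_jx_j+e_j\rceil$ colours of their own. Then $r(I)=\sum_j\min\{a_j,n_j(I)\}$, and so

$$|r(I)-\varphi(|I|)|\le\sum_j(e_j+1)=3N.$$

This gives (a). Together with (5.5), it gives (c) for $\ell\ge x_1$. If $|I|\le x_1$, then $n_j(I)\le a_j$ for all $j$, so $r(I)=|I|$. This gives (b) and the remaining case of (c). ∎

We next build a linear code from the colouring. The use of linear codes to produce limited independence is classical [15], as is the link between distinct representatives and generic matrices [12].

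**Lemma 5.5.** *For every $m\ge2$ and every prime $q>m^5$ there is a random set $\omega\subset[0,m)$ such that:*

- *(a) $\omega=[0,m)$ with probability at least $q^{-Cm^s\log m}$;*
- *(b) on any union of at most two subintervals of $[0,m)$ with at most $D$ points in total, the events $\{i\in\omega\}$ are independent and have probability $1/q$;*
- *(c) $\omega\cap I$ and $\omega\cap J$ are independent if $(I,J)$ is $\theta$-far.*

**Proof.** Use the colouring of Lemma 5.4. A *link* is an interval whose endpoints are consecutive occurrences of one colour. Different links have different left endpoints and different right endpoints. An interval $I$ contains exactly $|I|-r(I)$ links.

Call a pair $(I,J)$ of subintervals of $[0,m)$ *good* if $I$ lies to the left of $J$ and $r(I)+r(J)\le r(\langle I\cup J\rangle)$. We also call $(I,\emptyset)$ and $(\emptyset,\emptyset)$ good. We claim that, for a good pair, the links contained in neither $I$ nor $J$ have distinct representatives outside $I\cup J$.

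For $(\emptyset,\emptyset)$, take the left endpoints. Otherwise let $H=\langle I\cup J\rangle$ and $G=H\setminus(I\cup J)$. Represent the links ending to the right of $H$ by their right endpoints. Represent the other links starting to the left of $H$ by their left endpoints. The remaining links lie in $H$, and their number is

$$(|H|-r(H))-(|I|-r(I))-(|J|-r(J))\le|G|.$$

If $G$ is empty, there are none. Otherwise each of them meets $G$ in a nonempty interval. By Hall's theorem, it suffices to check that every interval $G'\subset G$ contains at most $|G'|$ of these traces. We have just shown this for $G'=G$. If $\min G\notin G'$, the links in question have their distinct left endpoints in $G'$. If $\max G\notin G'$, the same holds for their right endpoints. This proves the claim.

For each link $e$, take a vector $a_e\in\mathbb F_q^m$ supported on $e$, with indeterminate entries. For each good pair, consider the minor formed by the links in the claim and their representatives. It is a nonzero polynomial of degree at most $m$. There are at most $m^4$ good pairs and $q>m^5$, so we can choose the entries such that none of these minors vanishes.

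Let $\mathcal V$ be the span of the $a_e$. The pair $(\emptyset,\emptyset)$ shows that $\dim\mathcal V=m-r([0,m))$. For a good pair $(I,J)$, evaluation at the representatives shows that any vector of $\mathcal V$ supported on $I\cup J$ is a combination of those $a_e$ with $e\subset I$ or $e\subset J$.

Let $\xi$ be uniform on $\mathcal V^\perp$, and put $\omega=\{i:\xi_i=0\}$. Then (a) follows from Lemma 5.4(a). The Fourier transform of the law of $\xi$ is $\mathbf 1_{\mathcal V}$, which factorizes on $I\cup J$ for every good pair. This proves (c). Finally, by Lemma 5.4(b), every set in (b) is the union of a good pair whose members contain no link. Hence $\xi$ is uniform on it. ∎

**Lemma 5.6.** *Let $m\ge2$ and $w\ge1$. Let $U$ be the uniform distribution on $\{\pm1\}^w$, and let $Q$ be a distribution with $Q\le12m\,U$. Then there is a stationary $\theta$-independent process $(\zeta_i)$ of signs with $\mathbb E\zeta_0=0$ such that the law of $\zeta_{[0,mw)}$ is at least*

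$$\exp\big(-Cm^s\log^2(mw)\big)\,Q^{\otimes m},$$

*where $C$ depends only on $\theta$ and $s$.*

**Proof.** *Construction.* Choose $\vartheta\in(1,\theta)$ with $s>1/\kappa(\vartheta)$, and $D\ge11$ with $(\theta-\vartheta)(D-10)\ge10\vartheta+1$. Put $R=12m$ and choose a prime $q\in(8Rwm^5,16Rwm^5]$. Let $\omega_y$, $y\in\mathbb Z$, be independent copies of the set from Lemma 5.5 for the ratio $\vartheta$.

Mark a site *red* if it belongs to $y+w\omega_y$ for some $y$. This has probability $\rho\le m/q$. At each site, toss an independent coin with success probability $(R-1)\rho/(1-\rho)\le R\rho$. Mark the site *blue* if its coin succeeds and it is not red. A marked site is thus red with conditional probability $1/R$.

Call a marked site $x$ *isolated* if no other marked site is at distance less than $w$. The intervals $[x,x+w)$ of isolated sites are disjoint. Fill them independently, according to $Q$ if $x$ is red and according to $(RU-Q)/(R-1)$ if $x$ is blue. Put independent fair signs everywhere else. This defines a stationary process $\zeta$.

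*Independence.* Let $I^+$ be $I$ extended by $2w$ sites on each side. Given the marks, the law of $\zeta_{I\cup J}$ depends only on the marks in $I^+\cup J^+$. Put $a=(|I|+|J|)/w$ and $I_y=\{i\in\mathbb Z:y+wi\in I^+\}$, and define $J_y$ in the same way. Then $|I_y|+|J_y|\le a+10$.

If $a\le D-10$, the marks in $I^+\cup J^+$ are i.i.d. by Lemma 5.5(b). Given the positions of the marked sites, their colours are then independent, and the two filling distributions average to $U$. So $\zeta_{I\cup J}$ is uniform. The same argument for a single site gives $\mathbb E\zeta_0=0$.

If $a>D-10$ and $(I,J)$ is $\theta$-far, then

$$\min J_y-\min I_y\ge\theta a-1\ge\vartheta(a+10).$$

Thus every pair $(I_y,J_y)$ is $\vartheta$-far, and $I^+$ and $J^+$ are disjoint. By Lemma 5.5(c), the marks in $I^+$ are independent of those in $J^+$. Given the marks, $\zeta_I$ and $\zeta_J$ are independent, with laws determined by the marks in $I^+$ and $J^+$ respectively. Hence $\zeta_I$ and $\zeta_J$ are independent.

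*The lower bound.* Consider the event that no site of $[-w,mw)$ has a successful coin or is made red by some $y\ne0$. It is independent of $\omega_0$ and has probability at least $1-2mw\cdot2Rm/q\ge1/2$. If in addition $\omega_0=[0,m)$, the sites $0,w,\dots,(m-1)w$ are red and isolated. In that case $\zeta_{[0,mw)}$ has conditional law $Q^{\otimes m}$. The assertion follows from Lemma 5.5(a) and $\log q\le C\log(mw)$. ∎

**Lemma 5.7.** *Let $1<\vartheta<\theta$, and let $\zeta$ be a stationary $\vartheta$-independent process in $\{\pm1\}^d$. Then $\zeta$ has the law of $(\chi(T^ix))_{i\ge0}$ under a $(\theta,c_0)$-admissible measure on $\mathbb T^d$, where $c_0$ depends only on $\vartheta$ and $\theta$.*

**Proof.** Let $\mu$ be the law of $x=\sum_{i\ge0}3^{-i-1}(1+\zeta_i)/2$. This measure is invariant, and $\chi(T^ix)=\zeta_i$.

For a Lipschitz function $g$, let $g_\ell(x)$ be the value of $g$ at $x$ truncated after $\ell$ digits. Then $g_0$ is constant. The difference $g_\ell-g_{\ell-1}$ depends only on $\zeta_{[0,\ell)}$ and is bounded by $3^{-\ell}|g|_1$. Expand $g$ and $g'$ into these differences. In $\mathrm{cor}(g,g'\circ T^k)$, all terms with $\vartheta(\ell+\ell')\le k$ vanish. Hence

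$$|\mathrm{cor}(g,g'\circ T^k)|\le|g|_1|g'|_1\sum_{j>k/\vartheta}j\,3^{-j}\le c_0|g|_1|g'|_1\,3^{-k/\theta}.\qquad∎$$

**Proof of Theorem 3.3.** Put $s=1/\kappa'$ and choose $\vartheta\in(1,\theta)$ with $\kappa(\vartheta)>\kappa'$. By Lemma 5.7, it suffices to construct stationary $\vartheta$-independent processes of signs. We apply Lemmas 5.5 and 5.6 with the ratio $\vartheta$.

(i) For each $m\ge2$, choose a prime $q\in(m^5,2m^5]$. Let $\omega_{m,y}$, for $m\ge2$ and $y\in\mathbb Z$, be independent sets as in Lemma 5.5. Put $\zeta_i=1$ if $i\in\bigcup_{m,y}(y+\omega_{m,y})$, and $\zeta_i=-1$ otherwise. This process is stationary and $\vartheta$-independent. The probability of $\zeta_0=1$ is at most $\sum_{m\ge2}m^{-4}<1/2$. If $\omega_{n,0}=[0,n)$, then the first $n$ signs equal $1$, so Lemma 5.5(a) gives the bound.

(ii) Let $w=\lceil n/m\rceil$ and $\varepsilon=w^{-1/2}\ge\sqrt{m/(2n)}$. Let $P_1$ be the law of $w$ independent signs with mean $\varepsilon$. Its density $p$ with respect to $U$ satisfies $\mathbb E_{P_1}p=(1+\varepsilon^2)^w\le e$, so $P_1(p>6m)\le1/(2m)$. Hence $Q:=P_1(\,\cdot\mid p\le6m)$ satisfies

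$$Q\le12m\,U\qquad\text{and}\qquad P_1^{\otimes m}\ge\tfrac12Q^{\otimes m}.$$

Let $\nu_0$, $\nu_1$, and $\bar Q$ be the laws of the first $n$ signs under the process of Lemma 5.6, under the i.i.d. process with mean $\varepsilon$, and under $Q^{\otimes m}$, respectively. For a suitable constant $C_3$,

$$\nu_0\ge\beta\bar Q,\qquad\nu_1\ge\tfrac12\bar Q,\qquad\beta:=\exp(-C_3m^s\log^2n)\le\tfrac12.\tag{5.6}$$

One of the events $\{|\hat e|\ge\varepsilon/2\}$ and $\{|\hat e-\varepsilon|\ge\varepsilon/2\}$ has $\bar Q$-probability at least $1/2$. Since $\varepsilon/2\ge\frac13\sqrt{m/n}$, the assertion follows from (5.6). ∎

### 5.3 Proofs of Section 4

We write $h_f=L\circ f-L\circ f^*$, and $\mathbb E_D$ for the empirical mean.

**Proof of Theorem 4.2.** Let $\mathcal G_j\subset\mathcal F$ be the net for $\{\psi_j>0\}$. For $g\in\mathcal G_j$, the function $\psi_jh_{\bar g}$ is bounded by $C$ and is $C(1+A)$-Lipschitz. Since $\psi_j$ depends only on $x$ and $\psi_j^2\le\psi_j$, (4.1) gives

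$$\mathbb E_P(\psi_jh_{\bar g})^2\le V\,\mathbb E_P\psi_jh_{\bar g}.$$

Apply (3.1), with $\tau+H+\log m$ in place of $\tau$, to the centred versions of these at most $me^H$ functions and of $h_{f_0}$. Using $\sqrt{xy}\le(x+y)/2$, we find that with probability at least $1-2e^{-\tau}$, for all $j$ and all $g\in\mathcal G_j$,

$$\mathbb E_P\psi_jh_{\bar g}\le2\,\mathbb E_D\psi_jh_{\bar g}+r\qquad\text{and}\qquad\mathbb E_Dh_{f_0}\le\tfrac32\mathbb E_Ph_{f_0}+r.$$

Here $r=C\log^{2\bar\kappa+6}(n+nA)\,(\tau+H+\log m)^{\bar\kappa}/n$.

Choose $g_j\in\mathcal G_j$ within $1/n$ of $f_D$ on $\{\psi_j>0\}$. Then $\|h_{\bar f_D}-\sum_j\psi_jh_{\bar g_j}\|_\infty\le C/n$. Summing over $j$ and using the definition of a CR-ERM, we obtain

$$\begin{aligned}\Upsilon(f_D)+\mathbb E_Ph_{\bar f_D}&\le2\big(\Upsilon(f_D)+\mathbb E_Dh_{\bar f_D}\big)+mr+C/n\\&\le2\big(\Upsilon(f_0)+\mathbb E_Dh_{f_0}\big)+mr+C/n\\&\le2\Upsilon(f_0)+3\,\mathbb E_Ph_{f_0}+(m+2)r+C/n.\qquad∎\end{aligned}$$

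**Proof of Theorem 4.3.** Comparison with $f=0$ gives $\|f_D\|^2_{H_\gamma}\le C/\eta$. The SVM is therefore a CR-ERM on a ball $\mathcal F\subset H_\gamma$ that contains the function $f_0$ from (4.2) and has radius polynomial in $n$. Every $f\in H_\gamma$ has Euclidean Lipschitz constant at most $\sqrt2\gamma^{-1}\|f\|_{H_\gamma}$.

Use the partition of unity

$$\psi_z(x)=\prod_{i=1}^d(1-|x_i/\gamma-z_i|)_+,\qquad z\in\mathbb Z^d.$$

Only $m\le C\gamma^{-\varrho}$ of these functions do not vanish on $X$, and $A$ can be taken polynomial in $n$.

To bound $H$, translate and rescale to $\gamma=1$ and the cube $[-1,1]^d$. The kernel equals $\sum_\nu e_\nu(x)e_\nu(x')$, where $\nu$ runs over multi-indices and

$$e_\nu(x)=\sqrt{2^{|\nu|}/\nu!}\;x^\nu e^{-\|x\|_2^2}.$$

Functions in the unit ball thus have the form $\sum a_\nu e_\nu$ with $\sum a_\nu^2\le1$. The sum $\sum_{|\nu|\ge N}e_\nu(x)^2$ is the tail of a Poisson distribution with mean $2\|x\|_2^2\le2d$, so it is at most $Ce^{-N}$. Truncate at $N\asymp\log(1/\delta)$ and cover the coefficient ball, whose dimension is at most $N^d$. This gives a $\delta$-net of log-cardinality at most $C\log^{d+1}(1/\delta)$ for $\delta\le1/2$. Hence $H\le C\log^{d+1}n$.

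Theorem 4.2 and (4.2) now bound the excess risk by

$$C\big(\eta\gamma^{-d}+\gamma^{2t}\big)+C\tau^{\bar\kappa}(\log n)^C\gamma^{-\varrho}/n.$$

By the choice of the parameters, $\eta\gamma^{-d}=\gamma^{2t}=\gamma^{-\varrho}/n=n^{-2t/(2t+\varrho)}$. ∎

**Proof of Theorem 4.4.** (i) Take $m=\lceil(C'(\tau+\log(3M)))^\kappa\rceil$, where $C'$ is the constant of Theorem 3.2. If this exceeds $n$, the claimed bound is trivial. Otherwise, apply Theorem 3.2 to each $h_f-\mathbb E_Ph_f$, using $\mathbb E_Ph_f^2\le16\,\mathbb E_Ph_f$. With probability at least $1-e^{-\tau}$, all $f\in\mathcal F$ satisfy

$$\mathrm{MoM}_m(h_f)\ge\tfrac12\mathbb E_Ph_f-r,\qquad r:=C\log(n+nA)\,m/n.$$

On this event, the criterion defining $\hat f$ is at most $r$ at $f^*$, and hence also at $\hat f$. Taking $g=f^*$ in the criterion gives $\mathrm{MoM}_m(h_{\hat f})\le r$. Thus $\mathbb E_Ph_{\hat f}\le4r$.

(ii) We use the objects from the proof of Theorem 3.3(ii) with

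$$m=\min\Big\{n,\ \Big\lfloor\Big(\frac{\log(M-1)}{C_3\log^2n}\Big)^{\kappa'}\Big\rfloor\Big\}.$$

For large $C$, the assumption on $M$ ensures $m\ge2$. Moreover, $(M-1)\beta\ge1$.

For $j\in\{1,\dots,M\}$, let $\zeta^{(1)},\dots,\zeta^{(M)}$ be independent processes. Here $\zeta^{(j)}$ is i.i.d. with mean $\varepsilon$, and the others are copies of the process from Lemma 5.6. Let the $Y_i$ be further independent fair signs, and put

$$X_i=Y_i\cdot\big(\zeta_i^{(1)},\dots,\zeta_i^{(M)}\big).$$

The process $(X_i,Y_i)$ is stationary and $\vartheta$-independent, so Lemma 5.7 realizes it on $\mathbb T^{M+1}$. The input $X_0$ is uniform on $\{\pm1\}^M$, and the Bayes function is $f_j(x)=\varepsilon x^{(j)}$. Let $\mathcal F=\{f_1,\dots,f_M\}$. Its elements have mutual $L_2$-distance $\sqrt2\,\varepsilon$. Hence any given function has excess risk below $\varepsilon^2/2$ for at most one $j$.

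Draw $j$ uniformly. By (5.6), we can generate the first $n$ values of each $\zeta^{(k)}$ from a mixture in which $\bar Q$ has weight $1/2$ if $k=j$, and weight $\beta$ otherwise. Let $\mathcal S$ be the set of those $k$ for which $\bar Q$ was used. The event $\{j\in\mathcal S,\ |\mathcal S|\ge2\}$ has probability at least $(1-e^{-1})/2$.

Given $\mathcal S$ and $j\in\mathcal S$, the index $j$ is uniform on $\mathcal S$ and independent of the data. Therefore the excess risk is at least $\varepsilon^2/2\ge m/(4n)$ with probability at least $(1-e^{-1})/4>1/8$. This holds on average over $j$, and hence for some $j$. ∎
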